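\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Sharp Concentration of Infinite-Order U-statistics via Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running an algorithm on subsamples of size $m$ from $n$ observations and averaging the results produces a U-statistic whose order grows with $n$.
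Existing tail bounds for such statistics either overstate the variance or lose factors in the order and the confidence level.
This paper proves a Bernstein inequality with neither defect.
For every kernel with values in $[0,1]$, every $m\le n$ and every $t\ge1$, the upward deviation is at most $\sqrt{2vt}+4mt/n$ with probability $1-e^{-t}$, where $v$ is the variance of the H\'ajek projection.
We also obtain the optimal bound on the H\'ajek remainder for sub-exponential kernels, and a Sanov theorem that is uniform in the kernel and the order.
Two applications follow.
The median of means with overlapping blocks attains the optimal sub-Gaussian constant for every fixed distribution with finite variance, using nearly linear computation, which answers two questions of Minsker.
Moreover, the confidence of any distribution-free learner with bounded loss can be raised to $1-\delta$ by multiplying its sample size by $O(\sqrt{\log(1/\delta)})$ rather than $O(\log(1/\delta))$, up to an additive term.
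\end{abstract}

\section{Introduction}

Subsampling is one of the few tools in machine learning that apply to an arbitrary algorithm.
Subsampled random forests average predictors trained on subsets of the data~\citep{mentch2016,wager2018}.
The median trick makes an unreliable algorithm reliable by voting among runs on separate subsets~\citep{jerrum1986}, and the median of means applies the same vote to the sample mean.
When all subsets of size $m$ are used, the average or the vote is a U-statistic of order $m$.
Since $m$ normally grows with the sample size $n$, it is called an infinite-order U-statistic~\citep{frees1989}.

Our interest lies in guarantees that fail with a small probability $e^{-t}$.
Asymptotic theory indicates what to expect.
Under suitable conditions, a U-statistic behaves like its H\'ajek projection, which is a sum of independent variables~\citep{hoeffding1948,peng2022}.
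One would therefore like a Bernstein inequality whose leading term involves the variance of that projection.

However, the available inequalities have two limitations.
Firstly, the inequality of \citet{hoeffding1963} holds for every order, but treats the statistic as an average over $\lfloor n/m\rfloor$ disjoint blocks.
It cannot show any benefit from letting the subsamples overlap.
Secondly, the inequalities that do capture the right variance must control all higher-order interactions among the observations, and they lose factors in $m$, $t$ or $\log n$ in doing so.
This leads to the following questions:
\textit{(1) Does Bernstein's inequality hold for U-statistics of every order, with the variance of the projection and a second term no larger than Hoeffding's?
(2) What determines the tail beyond the Gaussian range?
(3) How much is gained by voting over overlapping subsamples instead of disjoint ones?}
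We answer them by showing that a deviation of probability $e^{-t}$ acts on the statistic like a change in the sampling distribution of relative entropy $t/n$, up to an error of order $m\sqrt t/n$.

Section~\ref{sec:related} reviews earlier work and lists our contributions, and Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:mix} describes the law of a subsample on a rare event.
Section~\ref{sec:main} states the concentration theorems, and Section~\ref{sec:alg} applies them to two algorithms.
Section~\ref{sec:ex} shows that the bounds are sharp, and Section~\ref{sec:con} concludes.
Proofs are in the appendix.

\section{Related Work and Contribution}\label{sec:related}

The search for a Bernstein inequality with the variance of the projection goes back to \citet{arcones1995}, whose second term grows super-exponentially in $m$.
\citet{maurer2019} reduced that term to order $m^2t/n$.
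\citet{song2019} studied Gaussian approximation for vectors of infinite-order U-statistics.
The two results closest to ours bound the components of the Hoeffding decomposition one at a time.
\citet{minsker2024} reached orders $m=o(n)$, with logarithmic losses in the admissible range of $t$.
\citet{ritzwoller2024} showed that the largest H\'ajek remainder among $d$ sub-exponential kernels is $O_p(m\log^2(dn)/n)$, which is optimal up to the logarithmic factor.
In a different direction, \citet{ai2026} sharpened Hoeffding's blocking bound for finite populations, keeping the variance of the whole kernel.

One motivation for these inequalities is mean estimation under heavy tails.
The best possible error at confidence $1-e^{-t}$ is asymptotically $\sigma\sqrt{2t/n}$, and estimators designed for the purpose attain it~\citep{catoni2012,lee2022}.
The ordinary median of means does not.
\citet{minsker2024} showed that the median over all $\binom nm$ blocks does, for sufficiently smooth distributions with more than $(3+\sqrt5)/2$ moments.
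He asked whether these assumptions can be weakened, and whether far fewer blocks suffice.
\citet{minsker2023} treated a modified estimator under $2+\varepsilon$ moments.

Confidence boosting for general learners is usually done with disjoint samples, which multiplies the sample size by $\log(1/\delta)$~\citep{schapire1990,shalev2010}.
\citet{qian2024} use overlapping subsamples and obtain failure probabilities exponentially small in $n/m$, which corresponds to the same factor.
A factor $\sqrt{\log(1/\delta)}$ is known for particular problems such as uniformity testing, through the analysis of a particular statistic~\citep{diakonikolas2018}.

Our proofs draw on two existing ideas.
One is to condition on the rare event and bound the relative entropy of the resulting law~\citep{csiszar1984,marton1996}.
The other is correlation rounding, or pinning: revealing some coordinates makes the others nearly independent~\citep{montanari2008,raghavendra2012}.
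Pinning has been used for mean-field approximation~\citep{jain2019}, finite de Finetti theorems~\citep{berta2024}, and subsampling against adaptive adversaries~\citep{blanc2025}.
Our variational formula is in the spirit of nonlinear large deviations~\citep{chatterjee2016}, but it requires no complexity condition on the kernel.

Our contributions are the following.
\begin{itemize}
\item We prove a Bernstein inequality with the variance of the H\'ajek projection and second term $4mt/n$, for all $m\le n$ (Theorem~\ref{thm:bern}).
For sub-exponential kernels we bound the H\'ajek remainder by $O(mt/n)$ (Theorem~\ref{thm:lin}).
Both orders are optimal.
\item We reduce tail bounds for an arbitrary bounded kernel to an optimization over one distribution on the sample space, and give a matching lower bound (Theorems~\ref{thm:transfer} and~\ref{thm:sanov}).
\item We give a black-box confidence booster with overhead $\sqrt{\log(1/\delta)}$ (Theorem~\ref{thm:boost}).
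We also answer both of the above questions of Minsker: finite variance suffices, with no smoothness, and so do $B$ random blocks whenever $Bm/n\to\infty$ (Theorem~\ref{thm:mom}).
\end{itemize}

\section{Preliminaries}\label{sec:pre}

Throughout, $X_1,\dots,X_n$ are i.i.d.\ with law $P$ on a standard Borel space $\mathcal X$, and $1\le m\le n$.
All functions and algorithms are measurable.
We write $qf=\int f\,dq$, and $q^m$ denotes the $m$-fold product of $q$.
The letters $c,C$ denote positive universal constants.
The norm $\|Y\|_{\psi_1}$ is the infimum of all $\phi>0$ with $\E e^{|Y|/\phi}\le2$.

\subsection{U-statistics}

\begin{definition}[U-statistic]
The U-statistic of order $m$ with symmetric kernel $h:\mathcal X^m\to\mathbb R$ is
\[
U_n:=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(X_{i_1},\dots,X_{i_m}).
\]
For a distribution $q$ on $\mathcal X$ we put $\theta(q):=q^mh$, and we abbreviate $\theta:=\theta(P)=\E U_n$.
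\end{definition}

\begin{definition}[H\'ajek projection]
Let $h_1(x):=\E h(x,X_2,\dots,X_m)-\theta$ and $\zeta_1:=\Var\,h_1(X_1)$.
The H\'ajek projection of $U_n-\theta$ is $H_n:=\frac mn\sum_{i=1}^nh_1(X_i)$.
\end{definition}

Our bounds are non-asymptotic, so $P$, $h$ and $m$ may all depend on $n$.
\citet{hoeffding1948} showed that
\begin{equation}\label{eq:var}
\frac{m^2\zeta_1}{n}=\Var\,H_n\le\Var\,U_n\le\frac mn\Var\,h(X_1,\dots,X_m).
\end{equation}

\subsection{Relative entropy}

We write $\KL(\nu\|\mu)$ for relative entropy.
Besides convexity and the chain rule, we use the following standard facts; see, e.g., \citet{boucheron2013}.
For probability measures $\nu,\mu$ with $\kappa=\KL(\nu\|\mu)<\infty$,
\begin{align}
\nu f&\le\kappa+\log\mu e^f,\label{eq:dv}\\
|\nu f-\mu f|&\le\sqrt{\kappa/2}&&\text{if }0\le f\le1,\label{eq:pinsker}\\
|\nu f-\mu f|&\le\sqrt{2\kappa\Var_\mu f}+b\kappa/3&&\text{if }|f-\mu f|\le b,\label{eq:tb}\\
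\nu(E)\log(1/\mu(E))&\le\kappa+\log2&&\text{for every event }E.\label{eq:dp}
\end{align}
Inequality \eqref{eq:tb} is \eqref{eq:dv} combined with Bernstein's bound on the moment generating function.
We also use $\int(\sqrt{d\nu}-\sqrt{d\mu})^2\le\kappa$.
Finally, if all one-dimensional marginals of a law $\nu$ on $\mathcal X^k$ equal $q$, then
\begin{equation}\label{eq:split}
\KL(\nu\|P^k)=\KL(\nu\|q^k)+k\,\KL(q\|P).
\end{equation}

\section{From Rare Events to Mixtures of Product Measures}\label{sec:mix}

Suppose that $U_n$ is large on a permutation-invariant event $E$ of probability $e^{-t}$.
The conditional law $Q=P^n(\cdot\mid E)$ is exchangeable and satisfies $\KL(Q\|P^n)=t$.
The mean of $U_n$ under $Q$ equals $Q_mh$, where $Q_m$ is the law of the first $m$ coordinates.
It is therefore enough to understand $Q_m$.
The next lemma shows that $Q_m$ is close to a mixture of products $q^m$, with $q$ close to $P$.

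\begin{lemma}\label{lem:mix}
Let $Q$ be an exchangeable law on $\mathcal X^n$ with $D:=\KL(Q\|P^n)<\infty$, and let $1\le J\le n-m+1$ be an integer.
Draw $(Y_1,\dots,Y_n)\sim Q$ and, independently, a uniform $j\in\{0,\dots,J-1\}$.
Let $\nu$ be the conditional law of $(Y_{j+1},\dots,Y_{j+m})$ given $(j,Y_1,\dots,Y_j)$, and let $q$ be its one-dimensional marginal.
Then $\E\nu=Q_m$, $\E q=Q_1$, and
\[
\E\,\KL(q\|P)\le\frac Dn,\qquad
\E\,\KL(\nu\|q^m)\le\frac{m^2D}{2J(n-m+2-J)}.
\]
If $m\le n/2$ and $J=\lfloor(n-m+2)/2\rfloor$, the second bound is at most $8m^2D/n^2$.
\end{lemma}

\begin{remark}
The proof, in \ref{app:mix}, is the telescoping argument of correlation rounding, in a form close to those of \citet{berta2024} and \citet{blanc2025}.
We telescope the relative entropy with respect to $P$, of which each coordinate carries only about $D/n$.
This gives the factor $(m/n)^2$, with no dependence on the size of $\mathcal X$.
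\end{remark}

\section{Concentration of Infinite-Order U-statistics}\label{sec:main}

We first turn Lemma~\ref{lem:mix} into tail bounds expressed through the functional $\theta(q)$.
We then expand this functional around $P$ to obtain the Bernstein inequality.

\subsection{Entropy bounds}

\begin{theorem}\label{thm:transfer}
Let $0\le h\le1$.
Let $F:[0,\infty)\to\mathbb R$ be concave and nondecreasing, and suppose that $\theta(q)\le F(\KL(q\|P))$ whenever $\KL(q\|P)<\infty$.
Then for every $t\ge1$,
\[
\PP\Big(U_n>F(t/n)+\frac{2m\sqrt t}{n}\Big)\le e^{-t}.
\]
\end{theorem}

The hypothesis concerns only one evaluation of the kernel on $m$ independent points.
The dependence among the subsamples costs only the term $2m\sqrt t/n$.
Concavity can be removed by working with the rate function
\[
\kappa(u):=\inf\{\KL(q\|P):\theta(q)\ge u\},\qquad\inf\emptyset:=\infty.
\]

\begin{theorem}\label{thm:sanov}
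Let $0\le h\le1$, $m\le n/4$, $u\in[0,1]$, $\varepsilon\in(0,1)$ and $\eta\in(0,1/2]$. Then
\begin{equation}\label{eq:upper}
\PP(U_n\ge u+2\varepsilon)\le\max\Big\{\varepsilon^{-1}e^{-(1-\eta)n\kappa(u)},\ e^{-\eta\varepsilon^2n^2/m^2}\Big\}.
\end{equation}
If $m<4n\varepsilon^2$, then also
\begin{equation}\label{eq:lower}
\PP(U_n\ge u-\varepsilon)\ge\exp\Big(-\frac{n\kappa(u)+\log2}{1-m/(4n\varepsilon^2)}\Big).
\end{equation}
\end{theorem}

Both theorems are proved in \ref{app:tail}.
When $m/n\to0$ and $\kappa(u)=O(1/m)$, Theorem~\ref{thm:sanov} identifies the exponent as $n\kappa(u)+o(n/m)$, up to an arbitrarily small shift of the threshold.
When $\kappa(u)\gg1/m$, the exponent in \eqref{eq:upper} can be of order $(n/m)^2$, whereas Hoeffding's inequality $\PP(U_n\ge\theta+\varepsilon)\le e^{-2\lfloor n/m\rfloor\varepsilon^2}$ gives order $n/m$.

\subsection{Bernstein inequality and linearization}

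The derivative of $\theta(\cdot)$ at $P$ in the direction $q-P$ is $m\,qh_1$.
The error of the linear approximation is controlled by relative entropy, with only one power of $m$.

\begin{lemma}\label{lem:taylor}
Let $K:=m\,\KL(q\|P)<\infty$.
\begin{enumerate}
\item[(i)] If $0\le h\le1$, then $|\theta(q)-\theta-m\,qh_1|\le K/\sqrt2$.
\item[(ii)] If $\|h(X_1,\dots,X_m)-\theta\|_{\psi_1}\le\phi$, then $|\theta(q)-\theta-m\,qh_1|\le27\phi K$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:bern}
Let $0\le h\le1$. For all $1\le m\le n$ and $t\ge1$,
\[
\PP\Big(U_n-\theta>\sqrt{\frac{2m^2\zeta_1t}{n}}+\frac{4mt}{n}\Big)\le e^{-t}.
\]
The same bound holds for $\theta-U_n$.
\end{theorem}

\begin{theorem}\label{thm:lin}
Let $\|h(X_1,\dots,X_m)-\theta\|_{\psi_1}\le\phi$. For all $1\le m\le n$ and $t\ge1$,
\[
\PP\Big(|U_n-\theta-H_n|>\frac{75\,\phi\,mt}{n}\Big)\le2e^{-t}.
\]
\end{theorem}

The proofs are in \ref{app:bern}.
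Neither theorem requires a lower bound on $\zeta_1$.
By \eqref{eq:var}, the first term in Theorem~\ref{thm:bern} is at most $\sqrt{2t\Var\,U_n}$.

\begin{remark}
Suppose that $\zeta_1$ is of order $1/m$.
Then the Gaussian term in Theorem~\ref{thm:bern} dominates whenever $t=o(n/m)$, that is, whenever the deviation tends to zero.
The bound of \citet{maurer2019} needs $t=o(n/m^3)$.
For $d$ kernels, Theorem~\ref{thm:lin} and a union bound show that the largest remainder is $O_p(\phi m\log(2d)/n)$.
This improves the rate $\phi m\log^2(dn)/n$ of \citet{ritzwoller2024}.
\end{remark}

\section{Aggregating Algorithms}\label{sec:alg}

Both applications use Algorithm~\ref{alg:main}.
The base algorithm may be randomized and need not be symmetric in its inputs.

\begin{algorithm}[ht]
\caption{Aggregation over overlapping subsamples}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data $X_1,\dots,X_n$, an algorithm $\mathcal A$ taking $m$ points, a number of runs $B$.
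\FOR{$b\in\{1,\dots,B\}$}
\STATE Draw distinct indices $(i_1,\dots,i_m)$ uniformly, independently of earlier draws.
\STATE $A_b:=\mathcal A(X_{i_1},\dots,X_{i_m})$, using fresh internal randomness.
\ENDFOR
\STATE Aggregate $A_1,\dots,A_B$ by majority, median or validation.
\end{algorithmic}
\end{algorithm}

\subsection{Confidence boosting}

Fix a set $G$ of outputs that are acceptable when the data come from $P$.
The algorithm does not need to know $G$.

\begin{definition}
The algorithm $\mathcal A$ is $\kappa$-robust at $P$ if, for every $q$ with $\KL(q\|P)\le\kappa$, its output on $m$ i.i.d.\ points from $q$ lies in $G$ with probability at least $3/4$.
\end{definition}

\begin{theorem}\label{thm:boost}
Let $\mathcal A$ be $\kappa$-robust at $P$, with $\kappa>0$, and let $t\ge1$. If
\[
n\ge\max\{32\,m\sqrt t,\ 16\,t/\kappa\}\qquad\text{and}\qquad B\ge32\,t,
\]
then with probability at least $1-2e^{-t}$, more than half of $A_1,\dots,A_B$ lie in $G$.
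\end{theorem}

\begin{remark}
By \eqref{eq:pinsker}, any algorithm with failure probability at most $1/8$ is $1/(32m)$-robust, so the theorem contains the classical bound $n=O(mt)$.
Robustness is also a necessary feature of high confidence.
By \eqref{eq:dp}, any algorithm that uses $n$ points and fails with probability at most $e^{-t}$, where $t\ge6$, is $t/(8n)$-robust.
\end{remark}

For a distribution-free learner, robustness holds automatically with a radius that does not depend on $m$.
Here excess risk means the risk of the output minus the infimum of the risk over a fixed reference class.

\begin{corollary}\label{cor:learn}
Consider any learning problem with loss in $[0,1]$.
Suppose that under every distribution, a learner given $m$ examples has excess risk at most $\varepsilon$ with probability at least $3/4$.
Then for all $\gamma,\delta\in(0,1)$, excess risk $\varepsilon+\gamma$ can be achieved with probability at least $1-\delta$ from
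\[
O\Big(m\sqrt{\log(3/\delta)}+\gamma^{-2}\log(3/\delta)\Big)
\]
examples and $O(\log(3/\delta))$ calls to the learner.
\end{corollary}

Theorem~\ref{thm:boost} and Corollary~\ref{cor:learn} are proved in \ref{app:boost}.

\subsection{Median of means}

Let $P$ be a law on $\mathbb R$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$.
Take $\mathcal A$ to be the sample mean, and let $\hat\mu$ be any median of $A_1,\dots,A_B$.
We allow $B=\infty$, meaning that each of the $\binom nm$ blocks is used once; this is the estimator of \citet{minsker2024}.
Put
\[
Z:=\frac{X_1-\mu}{\sigma},\qquad g:=\E\big[Z^2\min\{1,|Z|/\sqrt m\}\big].
\]
For every fixed $P$, dominated convergence gives $g\to0$ as $m\to\infty$.

\begin{theorem}\label{thm:mom}
\begin{enumerate}
\item[(i)] If $t\ge1$ and $w:=g+mt/n+\sqrt{t/B}\le c$, then
\[
\PP\Big(|\hat\mu-\mu|>\sigma\sqrt{\frac{2t}n}+\frac{C\sigma w}{\sqrt m}\Big)\le4e^{-t}.
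\]
\item[(ii)] Let $P$, $m$, $B$ and $t\ge1$ depend on $n$.
Assume that $g\to0$, $m/n\to0$, $Bm/n\to\infty$, $g^2n/m=o(t)$ and $t=O(n/m)$.
Then for every $\alpha>0$ and all large $n$,
\[
\PP\Big(|\hat\mu-\mu|>(1+\alpha)\,\sigma\sqrt{\frac{2t}n}\Big)\le4e^{-t}.
\]
\end{enumerate}
\end{theorem}

The proof is in \ref{app:mom}.
Two consequences deserve mention.
Firstly, the running time $O(Bm)$ need only exceed $n$ by an arbitrarily slowly growing factor.
Secondly, part (ii) covers the customary block size $m=\lfloor n/t\rfloor$ for any fixed $P$ with finite variance, provided that $t\to\infty$ and $t=o(n)$.
Thus overlapping the blocks is the only change needed to make the usual estimator efficient.
Unlike the guarantee of \citet{lee2022}, ours is not uniform over all laws with finite variance, because it depends on $g$.

\section{Examples}\label{sec:ex}

Our examples show, in turn, that the orders in Theorems~\ref{thm:bern}, \ref{thm:lin} and~\ref{thm:boost} cannot be improved.

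\textbf{The Second Bernstein Term.}
Let $n\ge50m$, $\lambda=10^{-3}$, $P=\mathrm{Bernoulli}(\lambda/m)$ and $h=\max_ix_i$.
Then $\theta\le\lambda$, and $m\zeta_1\le\lambda$ by \eqref{eq:var}.
The choice $q=\mathrm{Bernoulli}(1/m)$ gives $\kappa(0.6)\le\log(1/\lambda)/m$.
By \eqref{eq:lower} with $\varepsilon=0.1$, we have $\PP(U_n\ge1/2)>e^{-t}$ for $t=3(n/m)\log(1/\lambda)$.
For this $t$,
\[
\theta+\sqrt{2m^2\zeta_1t/n}+\frac{mt}{100n}<0.42.
\]
Hence there is no order $m\le n/50$ for which the constant $4$ can be replaced by $1/100$.

\textbf{The H\'ajek Remainder.}
Let the $X_i$ be uniform signs, $m\ge2$ and $h=(x_1+\dots+x_m)^2/m$.
Then $H_n=0$, $\phi\le C$, and
\[
U_n-\theta=\frac{m-1}{n(n-1)}\Big(\Big(\sum_{i=1}^nX_i\Big)^2-n\Big).
\]
The standard lower bound for binomial tails gives $\PP(U_n-\theta\ge c\,mt/n)>2e^{-t}$ for $C\le t\le n$.
So Theorem~\ref{thm:lin} has the right dependence on each of $m$, $n$ and $t$.

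\textbf{The Cost of Boosting.}
The term $t/\kappa$ is already needed to distinguish coins with success probabilities $1/2\pm\gamma$.
There, a majority over $O(\gamma^{-2})$ tosses is $\gamma^2/2$-robust, and it is classical that $\Omega(t/\gamma^2)$ tosses are required.
The term $m\sqrt t$ is also needed, even for procedures that ignore the base algorithm.

\begin{proposition}\label{prop:birthday}
For every $t\ge2$ and all $m\ge m_0(t)$, there is a testing problem with two properties.
Some test using $m$ points is $(t/m)$-robust at every distribution in either hypothesis.
Every test whose error probabilities are all at most $e^{-t}$ needs at least $m\sqrt t/5$ points.
\end{proposition}

The proof, in \ref{app:birthday}, uses the birthday construction familiar from uniformity testing.

\section{Conclusion}\label{sec:con}

We have shown that the deviations of an infinite-order U-statistic are governed by changes in the sampling distribution, up to an error of order $m\sqrt t/n$.
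This yields Bernstein and linearization inequalities of optimal order, a uniform Sanov theorem, an efficient median of means under finite variance, and confidence boosting with square-root overhead.
We have not optimized the constants in the lower-order terms.
Sharp constants for multivariate mean estimation, about which \citet{minsker2024} also asked, are not addressed here.

\newpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{Appendix~\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

Exchangeability gives $\E\nu=Q_m$ and $\E q=Q_1$, and shows that all marginals of $\nu$ coincide.
For $0\le i<n$, let $q_i$ be the conditional law of $Y_{i+1}$ given $Y_1,\dots,Y_i$, and put $d_i:=\E\,\KL(q_i\|P)$.
By the chain rule, $\sum_{i<n}d_i=D$.

By exchangeability, $q_i$ is also the conditional law of $Y_n$ given $Y_1,\dots,Y_i$.
Hence $q_i=\E[q_{i+1}\mid Y_1,\dots,Y_i]$, and convexity gives $0\le d_0\le\dots\le d_{n-1}$.
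It follows that
\[
\E\,\KL(q\|P)=\frac1J\sum_{i<J}d_i\le\frac Dn,\qquad d_i\le\frac D{n-i}.
\]
For fixed $j$, the chain rule gives $\E[\KL(\nu\|P^m)\mid j]=\sum_{l<m}d_{j+l}$.
By \eqref{eq:split},
\begin{align*}
\E\,\KL(\nu\|q^m)
&=\frac1J\sum_{l=1}^{m-1}\sum_{j=0}^{J-1}(d_{j+l}-d_j)
=\frac1J\sum_{l=1}^{m-1}\sum_{i=0}^{l-1}(d_{J+i}-d_i)\\
&\le\frac{m^2}{2J}\,d_{J+m-2}\le\frac{m^2D}{2J(n-m+2-J)}.
\end{align*}
For the stated choice of $J$ and $m\le n/2$, we have $J(n-m+2-J)\ge(n-m+1)^2/4\ge n^2/16$. \qed

\subsection{Proofs of Theorems~\ref{thm:transfer} and~\ref{thm:sanov}}\label{app:tail}

\textbf{Proof of Theorem~\ref{thm:transfer}.}
Let $E$ be the event in the statement.
If $m>n/2$, then $E$ is empty, because $F(t/n)\ge\theta\ge0$ and $2m\sqrt t/n>1$.
Let $m\le n/2$ and suppose that $\PP(E)>e^{-t}$.
The law $Q=P^n(\cdot\mid E)$ is exchangeable, with $D=\log(1/\PP(E))<t$.
Apply Lemma~\ref{lem:mix} with $J=\lfloor(n-m+2)/2\rfloor$.
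By \eqref{eq:pinsker} and Jensen's inequality,
\[
\E_QU_n=\E[\nu h]\le\E\,\theta(q)+\sqrt{\tfrac12\E\,\KL(\nu\|q^m)}\le F(t/n)+\frac{2m\sqrt t}n.
\]
But $U_n$ exceeds the right side $Q$-almost surely, a contradiction. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sanov}.}
Let $E=\{U_n\ge u+2\varepsilon\}$ and $p=\PP(E)$, and suppose that \eqref{eq:upper} fails.
Then $D=\log(1/p)$ satisfies
\[
D+\log(1/\varepsilon)<(1-\eta)n\kappa(u),\qquad D<\eta\varepsilon^2n^2/m^2.
\]
Apply Lemma~\ref{lem:mix} to $Q=P^n(\cdot\mid E)$ with $J=\lceil\eta n\rceil\le n/2+1$.
Since $n-m+2-J\ge n/4$, inequality \eqref{eq:pinsker} gives
\[
\E_QU_n\le\E\,\theta(q)+\frac mn\sqrt{D/\eta}<\E\,\theta(q)+\varepsilon.
\]

Fix $j$, and let $\pi(x_1,\dots,x_j)$ be the $P^n$-probability of $E$ given the first $j$ coordinates.
Under $Q$, these coordinates have density $\pi/p$ with respect to $P^j$.
Therefore $Q(\pi\le\varepsilon p)\le\varepsilon$.
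Given these coordinates, the other $n-j$ have law $P^{n-j}$ conditioned on an event of probability $\pi$, and each has marginal $q$.
When $\pi>\varepsilon p$, identity \eqref{eq:split} and $j<\eta n$ yield
\[
\KL(q\|P)\le\frac{\log(1/\pi)}{n-j}\le\frac{D+\log(1/\varepsilon)}{(1-\eta)n}<\kappa(u),
\]
and so $\theta(q)<u$.
Thus $\E\,\theta(q)\le u+\varepsilon$ and $\E_QU_n<u+2\varepsilon$, which contradicts the definition of $E$.

For \eqref{eq:lower}, take any $q$ with $\theta(q)\ge u$ and $\KL(q\|P)<\infty$.
By \eqref{eq:var} and Chebyshev's inequality, $q^n(U_n\ge u-\varepsilon)\ge1-m/(4n\varepsilon^2)$.
Apply \eqref{eq:dp} to $q^n$ and $P^n$, and take the infimum over $q$. \qed

\subsection{Proofs of Lemma~\ref{lem:taylor} and Theorems~\ref{thm:bern} and~\ref{thm:lin}}\label{app:bern}

Let $\psi(y):=(1+y)\log(1+y)-y$ for $y\ge-1$.
We use the elementary bounds $\psi(y)\ge\min\{y^2,|y|\}/3$ and, for $y\ge0$, $\psi(y)\ge\frac y2\log(1+y)$.

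\medskip\noindent\textbf{Proof of Lemma~\ref{lem:taylor}.}
Put $f=dq/dP-1$ and $\kappa=\KL(q\|P)=P\psi(f)$.
Let $q_s=(1-s)P+sq$ and $T(s)=\theta(q_s)$.
By \eqref{eq:dv}, $h$ is integrable under each $q^i\otimes P^{m-i}$.
So $T$ is a polynomial, and $T'(0)=m\,qh_1$.

For $0<s<1$, the function $f_s=f/(1+sf)$ is bounded and has mean zero under $q_s$.
Its variance is $I(s)=P[f^2/(1+sf)]$.
Writing $\E_s$ for expectation under $q_s^m$, we have
\[
T''(s)=\E_s[hW],\qquad W:=\sum_{i\ne j}f_s(x_i)f_s(x_j),
\]
where $\E_sW=0$ and $\E_sW^2=2m(m-1)I(s)^2$.
Taylor's formula, applied to $T$ and to $s\mapsto\psi(sf)$, gives
\begin{equation}\label{eq:taylor}
\theta(q)-\theta-m\,qh_1=\int_0^1(1-s)T''(s)\,ds,\qquad\int_0^1(1-s)\,mI(s)\,ds=K.
\end{equation}

(i) The variance of $h$ under any law is at most $1/4$.
By Cauchy--Schwarz, $|T''(s)|\le mI(s)/\sqrt2$, and \eqref{eq:taylor} gives the claim.

(ii) We may assume $\theta=0$ and $\phi=1$.
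Suppose first that $K\le1$.
Fix $s$, let $y=sf$, and define $b=\min\{y,1\}$ and $\ell=\ind\{y>1\}\log y$.
Then $\log(1+y)\le b+\ell$.
With $L=\sum_i\log(1+y(x_i))$, the log-density of $q_s^m$, we get
\begin{equation}\label{eq:three}
|h|\le(|h|-L)_++\Big|\sum_ib(x_i)\Big|+\sum_i\ell(x_i).
\end{equation}
Since $\E_se^{|h|-L}=P^me^{|h|}\le2$ and $z_+^2\le2e^z$, the first term has $L^2(q_s^m)$ norm at most $2$.

For the second term, note that $Py=0$ and $P\psi(y)\le\kappa$. Hence
\[
q_sb=P\min\{y^2,1\}\in[0,3\kappa],\qquad q_sb^2\le2P\min\{y^2,|y|\}\le6\kappa.
\]
Its $L^2(q_s^m)$ norm is therefore at most $\sqrt{9K^2+6K}\le4$.

For the third term, $q_s\ell\le2sP[f\log f;\,f>1]\le4s\kappa$.
Write $W=W'+2f_s(x_1)\sum_{j\ge2}f_s(x_j)$, where $W'$ does not involve $x_1$ and has $L^2$ norm at most $\sqrt2\,mI(s)$.
When $\ell(x_1)>0$, we have $0<f_s(x_1)\le1/s$.
By symmetry and independence,
\[
\E_s\Big[|W|\sum_i\ell(x_i)\Big]\le4sK\Big(\sqrt2\,mI(s)+\frac2s\sqrt{mI(s)}\Big).
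\]
Multiplying \eqref{eq:three} by $|W|$ and combining these bounds gives
\[
|T''(s)|\le10\sqrt2\,mI(s)+8K\sqrt{mI(s)}.
\]
By Cauchy--Schwarz, $\int_0^1(1-s)\sqrt{mI(s)}\,ds\le\sqrt{K/2}\le1$.
So \eqref{eq:taylor} bounds the remainder by $23K$.

If $K>1$, let $q'=P+(q-P)/K$.
By convexity, $m\,\KL(q'\|P)\le1$.
Inequality \eqref{eq:dv} gives $|\theta(q')|\le2$ and $|\theta(q)|\le2K$.
The case already proved yields $|m\,qh_1|=K|m\,q'h_1|\le25K$, so the remainder is at most $27K$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:bern}.}
We have $Ph_1=0$ and $|h_1|\le1$.
By Lemma~\ref{lem:taylor}(i) and \eqref{eq:tb}, Theorem~\ref{thm:transfer} applies with
\[
F(\kappa)=\theta+m\sqrt{2\zeta_1\kappa}+\Big(\frac13+\frac1{\sqrt2}\Big)m\kappa.
\]
Now use $\sqrt t\le t$ and $1/3+1/\sqrt2+2\le4$.
For the other tail, replace $h$ by $1-h$. \qed

\medskip
For unbounded kernels we replace \eqref{eq:pinsker} by the following inequality.

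\begin{lemma}\label{lem:weighted}
If $\mu e^{|h|}\le2$, then for probability measures $\nu,\nu'$ with finite relative entropy with respect to $\mu$,
\[
|\nu h-\nu'h|\le12\sqrt{\KL(\nu\|\nu')}+2\,\KL(\nu\|\mu)+2\,\KL(\nu'\|\mu).
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $a,a'$ be the densities with respect to $\mu$, and let $M=\max\{a,a'\}$.
On the set $S=\{M\le e^{2+|h|/2}\}$, we have $|a-a'|\le2e^{1+|h|/4}|\sqrt a-\sqrt{a'}|$.
Using Cauchy--Schwarz and $h^2\le16e^{-2}e^{|h|/2}$,
\[
\int_S|a-a'||h|\,d\mu\le2e\sqrt{\KL(\nu\|\nu')}\,\big(\mu[h^2e^{|h|/2}]\big)^{1/2}\le8\sqrt{2\,\KL(\nu\|\nu')}.
\]
Outside $S$,
\[
|a-a'||h|\le2M(\log M-2)\le2\psi(M-1)\le2\psi(a-1)+2\psi(a'-1).
\]
Integrating this bound completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lin}.}
Assume $\theta=0$ and $\phi=1$, and put $z=mt/n$.
By symmetry it suffices to bound the probability of $E=\{U_n-H_n>75z\}$ by $e^{-t}$.
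Suppose that $\PP(E)>e^{-t}$, and let $Q=P^n(\cdot\mid E)$.

If $m\le n/2$, apply Lemma~\ref{lem:mix} with $J=\lfloor(n-m+2)/2\rfloor$.
It gives $m\,\E\,\KL(q\|P)\le z$ and $A:=\E\,\KL(\nu\|q^m)\le8m^2t/n^2$.
In particular, $\sqrt A\le\sqrt8\,z$ and $A\le4z$.
By Lemma~\ref{lem:weighted} with $\mu=P^m$ and $\nu'=q^m$, identity \eqref{eq:split}, and Lemma~\ref{lem:taylor}(ii),
\begin{align*}
\E_Q[U_n-H_n]&=\E[\nu h-\theta(q)]+\E[\theta(q)-m\,qh_1]\\
&\le12\sqrt A+2(A+z)+2z+27z\le73z.
\end{align*}

If $m>n/2$, then $z\ge t/2\ge1/2$.
By \eqref{eq:dv}, $|Q_mh|\le t+1\le4z$.
By \eqref{eq:split}, $m\,\KL(Q_1\|P)\le z$, so $|m\,Q_1h_1|\le|\theta(Q_1)|+27z\le1+28z\le30z$.
Hence $\E_Q[U_n-H_n]\le34z$.
Both cases contradict the definition of $E$. \qed

\subsection{Proofs of Theorem~\ref{thm:boost} and Corollary~\ref{cor:learn}}\label{app:boost}

Given a set of outputs, let $h(x_1,\dots,x_m)$ be the probability that $\mathcal A$, run on a uniformly random ordering of these points, returns an element of that set.
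Let $\hat U$ be the fraction of $A_1,\dots,A_B$ in the set.
Conditionally on the data, $B\hat U$ is binomial with parameters $B$ and $U_n$.
Hoeffding's inequality gives
\begin{equation}\label{eq:mc}
\PP\big(\hat U\ge U_n+\sqrt{t/(2B)}\big)\le e^{-t}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:boost}.}
Take the set to be the complement of $G$.
Robustness gives $\theta(q)\le1/4$ when $\KL(q\|P)\le\kappa$, and $\theta(q)\le1$ always.
So Theorem~\ref{thm:transfer} applies with $F(y)=1/4+y/\kappa$.
With probability at least $1-e^{-t}$,
\[
U_n\le\frac14+\frac t{n\kappa}+\frac{2m\sqrt t}n\le\frac38.
\]
Since $\sqrt{t/(2B)}\le1/8$, inequality \eqref{eq:mc} gives $\hat U<1/2$ with probability at least $1-2e^{-t}$. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:learn}.}
Let $G$ be the set of outputs with excess risk at most $\varepsilon+\gamma/2$ under $P$.
If $\KL(q\|P)\le\gamma^2/8$, then by \eqref{eq:pinsker} every risk under $q$ is within $\gamma/4$ of the corresponding risk under $P$.
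The learner's guarantee under $q$ therefore makes it $\gamma^2/8$-robust at $P$.

Apply Theorem~\ref{thm:boost} with $t=\log(3/\delta)$ and $B=\lceil32t\rceil$.
Return the candidate with the least empirical risk on $\lceil8\gamma^{-2}(t+\log(2B))\rceil$ fresh examples.
By Hoeffding's inequality and a union bound, all $B$ empirical risks are accurate to $\gamma/4$ with probability at least $1-e^{-t}$.
With probability at least $1-2e^{-t}$, some candidate lies in $G$.
On both events, the output has excess risk at most $\varepsilon+\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:mom}}\label{app:mom}

Assume $\mu=0$ and $\sigma=1$, and put $r=\sqrt{2mt/n}$.
By symmetry it suffices to bound the upper tail by $2e^{-t}$.
For $x\ge0$, consider the kernel $\ind\{z_1+\dots+z_m\ge x\sqrt m\}$, with mean functional $\theta_x$.
Let $\hat U$ be the fraction of block means that are at least $x/\sqrt m$.
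It satisfies \eqref{eq:mc} when $B<\infty$, and equals $U_n$ when $B=\infty$.
If $\hat U<1/2$, then $\hat\mu<x/\sqrt m$.

\medskip\noindent\textbf{A bound for one block.}
Fix $\tau\in(0,1]$, and put $Y=Z\,\ind\{|Z|\le\tau\sqrt m\}$ and $\gamma=g/\tau^3$.
The definition of $g$, together with $PZ=0$ and $PZ^2=1$, gives
\[
mP(Y\ne Z)\le\gamma,\qquad\sqrt m\,|PY|\le\gamma,\qquad1-\gamma\le PY^2\le1,\qquad P|Y|^3\le g\sqrt m.
\]
Let $K=m\,\KL(q\|P)$ and $\Delta=\gamma+\tau K$.
Apply \eqref{eq:tb} to $Y$, $Y^2$ and $|Y|^3/\sqrt m$.
Their variances under $P$ are at most $1$, $gm$ and $\tau^3gm$, and we may take $b=2\tau\sqrt m$, $\tau^2m$ and $\tau^3m$ respectively.
Using $\sqrt{2gK}\le g/\tau+\tau K/2$, we obtain
\[
\sqrt m\,|qY|\le\sqrt{2K}+\Delta,\qquad|qY^2-1|\le2\Delta,\qquad q|Y|^3\le2\Delta\sqrt m.
\]
Thus $s^2:=\Var_qY$ satisfies
\begin{equation}\label{eq:s}
|s^2-1|\le2\Delta+(\sqrt{2K}+\Delta)^2/m.
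\end{equation}
For $\lambda>0$, applying \eqref{eq:dv} to $\lambda\ind\{Y\ne Z\}$ gives $m\,q(Y\ne Z)\le(K+\gamma e^\lambda)/\lambda$.

Let $\Phi$ be the standard normal distribution function.
By the Berry--Esseen theorem, the distribution function of the standardized sum of $m$ copies of $Y$ under $q$ is within $Cq|Y|^3/(s^3\sqrt m)$ of $\Phi$.
Hence, whenever $s>0$,
\begin{equation}\label{eq:block}
\theta_x(q)\le\Phi\Big(\frac{\sqrt{2K}+\Delta-x}s\Big)+\frac{C\Delta}{s^3}+\frac{K+\gamma e^\lambda}\lambda.
\end{equation}

\noindent\textbf{Part (i).}
Take $\tau=\lambda=1$, so that $\Delta=g+K$, and let $x\in[0,1]$.
If $\Delta$ is below a small universal constant $c_0$, then \eqref{eq:s} gives $|s^2-1|\le C\Delta\le1/2$.
Since $\Phi(y)\le1/2+y/\sqrt{2\pi}+y^2$ for all $y$, inequality \eqref{eq:block} yields
\begin{equation}\label{eq:F}
\theta_x(q)\le\frac12+\frac{\sqrt{2K}-x}{\sqrt{2\pi}}+C_0(g+K+x^2)
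\end{equation}
for a universal constant $C_0$.
We may take $C_0\ge1/c_0$.
Then \eqref{eq:F} also holds when $\Delta\ge c_0$, because its right side exceeds $1$.

The right side of \eqref{eq:F} is concave and increasing in $K$, so Theorem~\ref{thm:transfer} applies.
Set $x=r+C_1w$ with $C_1=\sqrt{2\pi}(5C_0+4)$.
Choose $c$ so small that $w\le c$ implies $x\le1$ and $2C_0C_1^2w\le1$.
This is possible because $r^2\le2w$.
Using \eqref{eq:mc}, with probability at least $1-2e^{-t}$,
\begin{align*}
\hat U&\le\frac12-\frac{C_1w}{\sqrt{2\pi}}+C_0\Big(g+\frac{r^2}2+2r^2+2C_1^2w^2\Big)+r^2+\sqrt{\frac t{2B}}\\
&\le\frac12-(5C_0+4)w+5C_0w+w+2w<\frac12.
\end{align*}
Therefore $\hat\mu<x/\sqrt m=\sqrt{2t/n}+C_1w/\sqrt m$.

\medskip\noindent\textbf{Part (ii).}
Since $r$ is bounded, it suffices to treat subsequences along which $r\to r_0\in[0,\infty)$.
If $r_0=0$, then
\[
\frac wr=\frac gr+\frac r2+\sqrt{\frac n{2mB}}\to0,
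\]
and part (i) gives the claim.

Suppose that $r_0>0$.
Then $t$ is of order $n/m$, so $t\to\infty$, $t/B\to0$ and $t=o(n^2/m^2)$.
Also $m\to\infty$, because $g\ge\E[Z^2;|Z|\ge1/2]/(2\sqrt m)\ge3/(8\sqrt m)$.
Fix $r_0<\rho<x<(1+\alpha)r_0$ and $u\in(\Phi(\rho-x),1/2)$.

In \eqref{eq:block}, take $\tau=g^{1/6}$, so that $\gamma=\sqrt g$, and take $\lambda=\log(1/\gamma)$.
Uniformly over $K\le\rho^2/2$, we have $\Delta\to0$, $s\to1$ and $(K+\gamma e^\lambda)/\lambda\to0$.
Hence $\theta_x(q)<u$ for all such $q$ when $n$ is large, which means that $\kappa(u)\ge\rho^2/(2m)$.

Choose $\eta\in(0,1/2]$ with $(1-\eta)\rho^2>r_0^2$, and let $\varepsilon=(1/2-u)/4$.
Then $\liminf(1-\eta)n\kappa(u)/t>1$.
So for large $n$, both terms in \eqref{eq:upper} are at most $e^{-t}$.
Together with \eqref{eq:mc}, this gives $\hat U\le u+3\varepsilon<1/2$ with probability at least $1-2e^{-t}$.
On that event, $\hat\mu<x/\sqrt m\le(1+\alpha)\sqrt{2t/n}$ for large $n$. \qed

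\subsection{Proof of Proposition~\ref{prop:birthday}}\label{app:birthday}

Let $N=64m^2$ and $L=\lfloor m^2/8\rfloor$.
Under the null hypothesis, $P$ is uniform on $\{1,\dots,N\}$.
Under the alternative, $P$ is uniform on an unknown subset of size $L$.
The base test rejects when two of its $m$ points coincide.

\medskip\noindent\textbf{Robustness.}
Under the alternative, any $q$ with $\KL(q\|P)<\infty$ is supported on at most $L$ points.
By Maclaurin's inequality, the probability of no collision is largest when $q$ is uniform.
It is therefore at most $e^{-m(m-1)/(2L)}\le e^{-2}<1/4$.

Under the null, let $\KL(q\|P)\le\kappa:=t/m$ and $a=dq/dP$.
Since $\psi(a-1)\ge a(\log a-1)$, we have $q(a>R)\le\kappa/(\log R-1)$ for every $R>e$.
Taking $R=e^2$ gives $q[a;\,a\le\sqrt m]\le e^2+\sqrt m\,\kappa$.
Separating the points with $a>\sqrt m$ from the others, the probability of a collision is at most
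\[
m\,q(a>\sqrt m)+\frac{m^2}{2N}\,q[a;\,a\le\sqrt m]\le\frac t{\frac12\log m-1}+\frac{e^2+t/\sqrt m}{128}.
\]
This is below $1/4$ for large $m$.

\medskip\noindent\textbf{Lower bound.}
Consider any test on $n$ points with all error probabilities at most $e^{-t}$.
For large $m$ we have $L\ge m^2/9$ and $L/2\ge m\sqrt t/5$, so we may assume $n\le L/2$.
Average the alternative over a uniformly random subset.
Under this mixture, the $n$ points are distinct with probability
\[
p=\prod_{i<n}(1-i/L)\ge e^{-n^2/L}.
\]
Under the null they are distinct with probability at least $p$.
In both cases, conditionally on being distinct, they form a uniformly random sequence of distinct elements of $\{1,\dots,N\}$.
The two error probabilities therefore sum to at least $p$, so $2e^{-t}\ge e^{-n^2/L}$.
It follows that $n^2\ge L(t-\log2)\ge m^2t/18$, and hence $n\ge m\sqrt t/5$. \qed

\end{document}
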